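\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}

\begin{document}

\title[Implicit iterations of linear isometries]
{Failure of strong convergence of an implicit iterative process for a finite family of linear isometries in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct two orthogonal operators on $\ell_2$ for which the implicit process of Mukhamedov and Saburov converges weakly but not in norm. In the absence of errors, one pair and one initial point serve for all coefficients bounded away from $0$ and $1$, constant ones included. Thus semi-compactness cannot be dropped from their strong convergence theorem even for linear isometries. The cause is the growing powers in the process. The Xu--Ori process has no powers, and with coefficients $\alpha_n$ bounded away from $0$ and $1$ we prove that it converges in norm for any $N$ linear nonexpansive operators on a Hilbert space if $|\alpha_{n+N}-\alpha_n|=O(n^{-3/2}(\log n)^{1/2})$. For $N\ge2$ the exponent of the logarithm cannot be increased.
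\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 47J26; 47A35\\
{\it Key words}: Implicit iteration process; asymptotically quasi $I$-nonexpansive mapping; orthogonal operator; semi-compactness; strong convergence.
\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. We write $F(T)$ for the fixed point set of a mapping $T$, and $E$ for the identity. We begin with the classes of mappings involved.

\begin{definition}
Given $T,I:K\to K$, the mapping $T$ is called:
\begin{itemize}
\item[(i)] nonexpansive, if it is $1$-Lipschitz, and uniformly Lipschitzian, if its iterates have a common Lipschitz constant;
\item[(ii)] asymptotically quasi $I$-nonexpansive with constants $1\le\lambda_n\to1$, if $\|T^nx-p\|\le\lambda_n\|I^nx-p\|$ whenever $x\in K$, $p\in F(T)\cap F(I)$, $n\ge1$ (for $I=E$ one says asymptotically quasi-nonexpansive);
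\item[(iii)] semi-compact, if every bounded sequence with $\|x_n-Tx_n\|\to0$ has a norm convergent subsequence.
\end{itemize}
\end{definition}

Fix $N\ge1$ and write $n=(k(n)-1)N+j(n)$ with $1\le j(n)\le N$. For nonexpansive mappings $T_1,\dots,T_N$ in a Hilbert space, Xu and Ori \cite{XO} considered the process
\begin{equation}\label{xo}
x_n=(1-\alpha_n)x_{n-1}+\alpha_nT_{j(n)}x_n,\qquad n\ge1 .
\end{equation}
They obtained weak convergence and asked which assumptions on the mappings or on the coefficients give strong convergence. To treat asymptotically quasi-nonexpansive mappings, Sun \cite{Sun} inserted growing powers:
\begin{equation}\label{sun}
x_n=(1-\alpha_n)x_{n-1}+\alpha_nT_{j(n)}^{k(n)}x_n,\qquad n\ge1 .
\end{equation}
Fukhar-ud-din and Khan \cite{FK} added error terms. Mukhamedov and Saburov \cite{MS} then studied the process
\begin{equation}\label{ms}
\left\{\begin{aligned}
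x_n&=\alpha_nx_{n-1}+\beta_nT_{j(n)}^{k(n)}y_n+\gamma_nu_n,\\
y_n&=\wh\alpha_nx_n+\wh\beta_nI_{j(n)}^{k(n)}x_n+\wh\gamma_nv_n,
\end{aligned}\right.\qquad n\ge1,
\end{equation}
in which $\{u_n\},\{v_n\}\subset K$ are bounded and the coefficients are nonnegative, with
\begin{equation}\label{coef}
\begin{gathered}
\alpha_n+\beta_n+\gamma_n=\wh\alpha_n+\wh\beta_n+\wh\gamma_n=1,\qquad \sum_n(\gamma_n+\wh\gamma_n)<\infty,\\
\beta_n,\wh\beta_n\in[\varepsilon,1-\varepsilon]\quad\text{for some }\varepsilon>0 .
\end{gathered}
\end{equation}

Their results are as follows. Let $X$ be uniformly convex, let $T_j$ be asymptotically quasi $I_j$-nonexpansive with constants $\lambda_n$, and let $I_j$ be asymptotically quasi-nonexpansive with constants $\mu_n$. Assume that these mappings are uniformly Lipschitzian and have a common fixed point, that $\sum(\lambda_n\mu_n-1)<\infty$, and that $\sup\beta_n<(\sup\lambda_n\sup\mu_n)^{-2}<1$. Then $x_n-T_jx_n\to0$ and $x_n-I_jx_n\to0$ \cite[Proposition 3.3]{MS}. The sequence converges weakly to a common fixed point if $X$ satisfies Opial's condition and all $E-T_j$, $E-I_j$ are demiclosed at zero \cite[Theorem 3.4]{MS}. It converges strongly if one of the mappings is semi-compact \cite[Theorem 3.5]{MS}. Orthogonal operators on a Hilbert space automatically satisfy all these hypotheses except semi-compactness: take $\lambda_1$ slightly larger than $1$ and the other constants equal to $1$.

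For nonlinear mappings one does not expect norm convergence without compactness, in view of the examples of Genel and Lindenstrauss \cite{GL}, G\"uler \cite{Gu}, Hundal \cite{Hu} and, recently, Bauschke and Tung \cite{BT}. For linear operators on a Hilbert space, compactness is usually superfluous. The iterates of an averaged linear operator converge in norm \cite{BBR}. So does the Krasnosel'ski\u{\i}--Mann iteration of one linear nonexpansive operator when $\sum\alpha_n(1-\alpha_n)=\infty$ \cite{BBG}, and so do products of finitely many orthogonal projections in which each projection recurs with bounded gaps \cite{Sa}. The closest linear counterexamples known to us are the products of projections found by Paszkiewicz, Kopeck\'a and M\"uller \cite{Pa,KM,KP}. They use a very irregular order of the factors, chosen together with the projections.

In this paper we show that \eqref{ms} can diverge in norm for linear isometries, although its order is cyclic and its coefficients may be constant. We construct a single pair of orthogonal operators and a single initial point which work for every $N\ge1$ and all coefficients \eqref{coef} with $\gamma_n=\wh\gamma_n=0$. With errors, and all $\alpha_n>0$, the divergence takes place on an open dense set of initial points. The same pair works for \eqref{sun} when $N\ge2$ and $\alpha_n$ is bounded away from $0$ and $1$ (Theorems \ref{main} and \ref{appl}).

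Without the powers the answer depends on the coefficients. If $\alpha_n$ is bounded away from $0$ and $1$ and $|\alpha_{n+N}-\alpha_n|=O(n^{-3/2}(\log n)^{1/2})$, then \eqref{xo} converges in norm for all linear nonexpansive operators on a Hilbert space (Theorem \ref{pos}). For $N\ge2$ this fails with any larger power of the logarithm, even if the coefficients attached to each operator are monotone (Theorem \ref{sharp}).

Three of the ideas we use are known. Turning a vector through successive right angles by many projections is the starting point of \cite{Hu,Pa,KM}. The mixed term in Lemma \ref{gate} is the usual device for partially damped oscillators. The study of $\ip{x_k}{x_{k+h}}$ in Theorem \ref{pos} comes from the theory of odd mappings (cf.\ \cite{BBR}). The new point of the main example is that the powers of two fixed operators imitate infinitely many different projections, each at a prescribed time.

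\section{Preliminaries}

All spaces below are real Hilbert spaces. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$.

Consider finite words $w$ in two letters $\sU,\sV$. The length of $w$ is $|w|$, and $\varnothing$ is the empty word.

\begin{definition}\label{adm}
A sequence $\{P_k\}_{k\ge1}$ of probability distributions on words is called admissible if:
\begin{itemize}
\item[(i)] $\sup_k\sum_wP_k(w)|w|^2<\infty$;
\item[(ii)] there are $\delta>0$ and $k_0$ such that, for $k\ge k_0$, the numbers $P_k(\varnothing)$, $P_k(\sU)$ and $\max\{P_k(\sV),P_k(\sU\sV)\}$ are at least $\delta$.
\end{itemize}
For orthogonal operators $U,V$ we then put
\begin{equation}\label{Rk}
R_k=\sum_wP_k(w)\,w(U^k,V^k),
\end{equation}
where the empty word gives $E$.
\end{definition}

\begin{lemma}\label{energy}
For $k\ge k_0$ and every $x$ one has, with constants depending only on $\{P_k\}$,
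\begin{align}
\|x-U^kx\|^2+\|x-V^kx\|^2+\|x-R_kx\|^2&\lesssim\|x\|^2-\|R_kx\|^2,\label{en1}\\
\|x-U^kx\|^2&\lesssim\|x\|^2-\|R_k^*x\|^2.\label{en2}
\end{align}
If $F(U)\cap F(V)=\{0\}$, then $R_k\cdots R_1x\to0$ weakly.
\end{lemma}

\begin{proof}
Abbreviate $w(U^k,V^k)$ to $w$. These operators are isometries, so
\[
\|x\|^2-\|R_kx\|^2=\frac12\sum_{w,w'}P_k(w)P_k(w')\|wx-w'x\|^2 .
\]
The pair $(\varnothing,\sU)$ controls $\|x-U^kx\|$, and one of the pairs $(\varnothing,\sV)$, $(\sU,\sU\sV)$ controls $\|x-V^kx\|$. Moreover $\|x-wx\|\le|w|(\|x-U^kx\|+\|x-V^kx\|)$. This proves \eqref{en1}. The same identity for the adjoints gives \eqref{en2}.

Let $x_k=R_k\cdots R_1x$. The norms $\|x_k\|$ decrease, so by \eqref{en1}
\[
\|x_k-Ux_k\|\le\|x_{k-1}-U^kx_{k-1}\|+2\|x_k-x_{k-1}\|+\|x_k-U^{k+1}x_k\|\to0 .
\]
The same holds for $V$. Hence all weak cluster points lie in $F(U)\cap F(V)$.
\end{proof}

The next two lemmas are standard, and are needed only for \eqref{xo}.

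\begin{lemma}\label{semi}
Let $T$ be linear and nonexpansive, and $D=E-T$. Then $[x]=\ip{Dx}{x}^{1/2}$ is a seminorm, $[x]\le\sqrt2\|x\|$, and
\[
\|Dx\|,\ \|D^*x\|\le\sqrt2\,[x],\qquad|\ip{Dx}{y}+\ip{x}{Dy}|\le2[x][y].
\]
\end{lemma}

\begin{proof}
We have $2\ip{Dx}{x}=\|Dx\|^2+\|x\|^2-\|Tx\|^2$, and likewise for $T^*$. The rest follows from the Cauchy--Schwarz inequality for the positive operator $D+D^*$.
\end{proof}

\begin{lemma}\label{cayley}
Let $B$ be an antisymmetric, possibly unbounded, operator in a separable Hilbert space $\mathcal H$. There is an orthogonal operator $T$ on $\mathcal H\oplus\ell_2$ such that, for $t>0$, the nonexpansive operator $J=(E+t(E-T))^{-1}$ satisfies
\[
\|Jf-f\|\le t\|Bf\|,\qquad\|Jf-f-tBf\|\le(t+t^2)\|B^2f\|
\]
on the domains of $B$ and $B^2$, respectively.
\end{lemma}

\begin{proof}
The Cayley transform $f-\frac12Bf\mapsto f+\frac12Bf$ is an isometry between two subspaces of $\mathcal H$. Both have infinite-dimensional orthogonal complements in $\mathcal H\oplus\ell_2$, so it extends to an orthogonal operator $T$. From $Tf-f=\frac12(T+E)Bf$ we get $\|Tf-f\|\le\|Bf\|$ and $\|Tf-f-Bf\|\le\frac12\|B^2f\|$. It remains to use $Jf-f=tJ(Tf-f)$ and
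\[
Jf-f-tBf=tJ(Tf-f-Bf)+t(J-E)Bf.\qedhere
\]
\end{proof}

\section{Main results}

We first describe the operators and prove two auxiliary estimates for them.

Fix an integer $m\ge2$. Let $H_m$ have the orthonormal basis
\[
e_q\quad(q\ge m),\qquad f_l,\ f_l'\quad(l\ge m^3),
\]
and put $\Pi_q=\operatorname{span}\{e_q,e_{q+1}\}$ and $Q_l=\operatorname{span}\{f_l,f'_l\}$. For $l\ge m^3$ write $l^{1/3}=q(l)+s$, with $q(l)$ an integer and $0\le s<1$, and set
\[
p_l=\cos\frac{\pi s}{2}\,e_{q(l)}+\sin\frac{\pi s}{2}\,e_{q(l)+1}.
\]
Then $p_{m^3}=e_m$. The unit vectors $p_l,p_{l+1}$ lie in $\Pi_{q(l)}$ and make an angle $\psi_l\le l^{-2/3}$. Define the unit vector $c_l\in\Pi_{q(l)}$, orthogonal to $p_{l+1}$, by
\begin{equation}\label{turn}
p_l=\cos\psi_l\;p_{l+1}+\sin\psi_l\;c_l .
\end{equation}
To the index $l$ we attach a time interval and its midpoint:
\[
W_l=(l^{44},(l+1)^{44}],\qquad\tau_l=\tfrac12\big(l^{44}+(l+1)^{44}\big).
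\]

Let $U$ fix every $e_q$ and rotate each plane $Q_l$ through the angle $2\pi/\tau_l$. Let $S$ fix all $e_q,f_l$ and send each $f'_l$ to $-f_l'$. Finally, put
\[
A_lx=l^{-70}\big(\ip{x}{c_l}f_l-\ip{x}{f_l}c_l\big),\qquad A=\sum_{l\ge m^3}A_l,\qquad V=S\exp A .
\]
The operator $A$ is antisymmetric and commutes with $S$. So $U$ and $V$ are orthogonal, and $V^k=S^k\exp(kA)$.

A vector $x\in F(U)$ lies in the closed span of the $e_q$. If also $Vx=x$, then $Ax=0$ because $\|A\|<1$, and so $x\perp c_l$ for all $l$. Every plane $\Pi_q$ is spanned by the vectors $c_l$ with $q(l)=q$. Therefore
\begin{equation}\label{nofix}
F(U)\cap F(V)=\{0\}.
\end{equation}

The idea is that $V$ couples $c_l$ very weakly to $f_l$. At most times, averaging with $U^k$ damps $f_l$ so fast that the coupling has no effect. When $k$ is close to $\tau_l$ this damping becomes weak, and the $c_l$-component drains away. In this way the steps $k\in W_l$ act on $p_l$ like the projection onto $c_l^\perp$.

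To prove this, fix an admissible sequence $\{P_k\}$. Up to Proposition \ref{block}, implied constants depend only on $\{P_k\}$, and $m$ is assumed large in terms of $\{P_k\}$. For $i\ge m^3$ let $\Phi_i$ be the product of the $R_k$, $k\in W_i$, with later factors on the left. Let $\wt\Phi_i$ be the same product formed with $\wt V=S\exp A_i$ in place of $V$.

\begin{lemma}\label{gate}
One has $\wt\Phi_ip_{i+1}=p_{i+1}$ and $\|\wt\Phi_ic_i\|\lesssim i^{-1}$.
\end{lemma}

\begin{proof}
Both $U$ and $\wt V$ fix $p_{i+1}$, which gives the first claim. Both also preserve the span of $c_i,f_i,f_i'$. Let $\wt R_k$ be given by \eqref{Rk} for $U,\wt V$. Start from $z_{i^{44}}=c_i$ and write
\[
z_k=\wt R_kz_{k-1}=\xi_kc_i+\eta_kf_i+\zeta_kf_i',\qquad k\in W_i .
\]
Let $\mathcal J$ consist of the $i^{30}$ integers in $(\tau_i+i^{30},\tau_i+2i^{30}]$. Both $\mathcal J$ and $\mathcal J+1$ lie in $W_i$. Put $\varphi=i^{-14}$. For $k\in\mathcal J$, the operator $U^k$ rotates $Q_i$ through the angle $2\pi(k-\tau_i)/\tau_i\asymp\varphi$, while $\exp(kA_i)$ turns $c_i$ towards $f_i$ through the angle
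\[
g_k=ki^{-70}\asymp i^{-26}.
\]

Apply \eqref{en1} to $x=z_{k-1}$ and sum over $k\in W_i$. The right-hand sides add up to at most $1$. For $k\in\mathcal J$ we have $\varphi|\eta_{k-1}|\lesssim\|z_{k-1}-U^kz_{k-1}\|$. For odd $k$ we have $2|\zeta_{k-1}|\le\|z_{k-1}-\wt V^kz_{k-1}\|$, and for even $k$ we use $|\zeta_{k-1}|\le|\zeta_k|+\|z_k-z_{k-1}\|$. It follows that
\begin{equation}\label{etazeta}
\sum_{k\in\mathcal J}\eta_{k-1}^2\lesssim i^{28},\qquad\sum_{k\in\mathcal J}\zeta_{k-1}^2\lesssim1 .
\end{equation}

Next we estimate the first coordinate. Let $k\in\mathcal J$, and let $(\xi,\eta,\zeta)$ be in the unit ball. The operator $U^k$ preserves $\xi$, changes $\eta$ by $O(\varphi|\zeta|+\varphi^2)$, and changes $\zeta$ by $O(\varphi)$. The operator $\wt V^k$ preserves $|\zeta|$ and sends $(\xi,\eta)$ to $(\xi-g_k\eta,\eta+g_k\xi)+O(g_k^2)$. Since $g_k\lesssim\varphi$, each of the two changes $\xi$, $\eta$ and $|\zeta|$ by $O(\varphi)$. Hence a word $w$ containing $r(w)$ letters $\sV$ sends $(\xi,\eta)$ to
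\[
\big(\xi-r(w)g_k\eta,\ \eta+r(w)g_k\xi\big)+O\big(|w|\varphi|\zeta|+|w|^2\varphi^2\big).
\]
Average with respect to $P_k$. By Definition \ref{adm}, $\nu_k=\sum_wP_k(w)r(w)\asymp1$, and
\begin{align*}
\xi_k-\xi_{k-1}&=-\nu_kg_k\eta_{k-1}+O(\varphi|\zeta_{k-1}|+\varphi^2),\\
\eta_k-\eta_{k-1}&=\nu_kg_k\xi_{k-1}+O(\varphi|\zeta_{k-1}|+\varphi^2).
\end{align*}
Both increments are $O(\varphi)$, so
\[
\xi_k\eta_k-\xi_{k-1}\eta_{k-1}=\nu_kg_k(\xi_{k-1}^2-\eta_{k-1}^2)+O(\zeta_{k-1}^2+\varphi^2).
\]
Summing over $\mathcal J$ and using \eqref{etazeta}, we obtain
\[
i^{-26}\sum_{k\in\mathcal J}\xi_{k-1}^2\lesssim1+i^{-26}\,i^{28}+i^{30}\,i^{-28}\lesssim i^2 .
\]
Thus $\sum_{k\in\mathcal J}\|z_{k-1}\|^2\lesssim i^{28}$. The norms $\|z_k\|$ decrease and $\mathcal J$ has $i^{30}$ elements, whence $\|\wt\Phi_ic_i\|^2\lesssim i^{-2}$.
\end{proof}

The second lemma says that the other couplings do not interfere.

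\begin{lemma}\label{compare}
For $i\ge m^3$ one has $\|\Phi_ip_i-\wt\Phi_ip_i\|\lesssim i^{-2}$. For $i=m^3$ one also has $\|R_{i^{44}}\cdots R_1p_i-p_i\|\lesssim i^{-2}$.
\end{lemma}

\begin{proof}
We prove both estimates at once. Let $\mathcal N=\{l\ge m^3:|q(l)-q(i)|\le1\}$. For the first estimate put
\[
(n',n]=W_i,\quad\wt A=A_i,\quad Z=\Pi_{q(i)}\oplus Q_i,\quad\mathcal L=\mathcal N\setminus\{i\},
\]
and for the second put
\[
(n',n]=(0,i^{44}],\quad\wt A=0,\quad Z=\Pi_{q(i)},\quad\mathcal L=\mathcal N .
\]
Let $\wt V=S\exp\wt A$, define $\wt R_k$ accordingly, and let $Q=\bigoplus_{l\in\mathcal L}Q_l$. In both cases $n\lesssim i^{44}$, and we must estimate
\[
\Delta=R_n\cdots R_{n'+1}p_i-\wt R_n\cdots\wt R_{n'+1}p_i .
\]
Note that $Z$ contains $p_i$ and is invariant under $U,\wt V$, that $Q$ is invariant under $U,S$, and that $(A-\wt A)Z\subset Q$.

The operator $A_l$ vanishes on $Z\oplus Q$ unless $l\in\mathcal N$, and $A_{l'}A_l=0$ if $|q(l')-q(l)|\ge2$. There are $O(i)$ indices with $|q(l)-q(i)|\le2$, and for them $l/i\to1$ uniformly as $m\to\infty$. Consequently
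\begin{equation}\label{local}
\|Az\|\lesssim i^{-69}\|z\|,\qquad\|A^2z\|\lesssim i^{-138}\|z\|,\qquad z\in Z\oplus Q .
\end{equation}
The same bounds hold for $\wt A$.

Put $G_k=ki^{-69}$. We claim that for $z\in Z$ with $\|z\|\le1$,
\begin{equation}\label{defect}
(R_k-\wt R_k)z=h+O(G_k^2),\qquad\text{where }h\in Q,\quad\|h\|\lesssim G_k .
\end{equation}
Indeed, by telescoping, $w(U^k,V^k)z-w(U^k,\wt V^k)z$ is a sum of at most $|w|$ terms
\[
w'(U^k,V^k)(V^k-\wt V^k)z',\qquad|w'|\le|w|,\quad z'\in Z,\quad\|z'\|\le1 .
\]
Since $\exp(sA)$ is orthogonal, Taylor's formula gives $\|\exp(kA)z'-z'-kAz'\|\le k^2\|A^2z'\|$, and likewise for $\wt A$. Hence
\[
(V^k-\wt V^k)z'=h'+O(G_k^2),\qquad h'=kS^k(A-\wt A)z'\in Q,\quad\|h'\|\lesssim G_k .
\]
By \eqref{local}, the restriction of $V^k-S^k$ to $Q$ has norm $O(G_k)$. A second telescoping therefore yields
\[
w'(U^k,V^k)h'=w'(U^k,S^k)h'+O(|w|G_k^2),
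\]
and the first term on the right lies in $Q$. Adding the terms and averaging over $w$ proves \eqref{defect}.

Now let $k\in(n',n]$, $l\in\mathcal L$ and $t=k/\tau_l$. Then $0<t\le3/2$, as $m$ is large, and $|t-1|\gtrsim1/i$, as $k\notin W_l$. So $|\sin\pi t|\ge t|t-1|\gtrsim ki^{-45}$. The planes $Q_l$ reduce $U$, and $E-U^k$ multiplies lengths in $Q_l$ by $2|\sin\pi t|$. Thus the orthogonal projection $\pi_Q$ onto $Q$ satisfies
\begin{equation}\label{closed}
G_k\|\pi_Qy\|\lesssim i^{-24}\|y-U^ky\|,\qquad y\in H_m,\quad n'<k\le n .
\end{equation}

Take a unit vector $y_n$ and define backwards $y_{k-1}=R_k^*y_k$. Put $z_{n'}=p_i$ and $z_k=\wt R_kz_{k-1}\in Z$. By \eqref{defect},
\[
|\ip{\Delta}{y_n}|=\Big|\sum_{n'<k\le n}\ip{(R_k-\wt R_k)z_{k-1}}{y_k}\Big|\lesssim\sum_{n'<k\le n}\big(G_k\|\pi_Qy_k\|+G_k^2\big).
\]
The terms with $k<k_0$ contribute $O(i^{-69})$. Over the remaining ones, \eqref{en2} gives $\sum\|y_k-U^ky_k\|^2\lesssim1$. By \eqref{closed} and the Cauchy--Schwarz inequality,
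\[
|\ip{\Delta}{y_n}|\lesssim i^{-69}+i^{-24}\,i^{22}+i^{44}\,i^{-50}\lesssim i^{-2}.
\]
Since $y_n$ was arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{block}
For every admissible $\{P_k\}$ there are $C$ and $m_0$ such that, for $m\ge m_0$, one has in $H_m$
\[
\|R_k\cdots R_1e_m\|\ge1-C/m\qquad\text{for all }k .
\]
\end{proposition}

\begin{proof}
From \eqref{turn} and Lemmas \ref{gate} and \ref{compare} we get
\[
\|\Phi_ip_i-p_{i+1}\|\lesssim i^{-2}+\psi_i^2+\psi_ii^{-1}\lesssim i^{-4/3}.
\]
The operators $\Phi_i$ are nonexpansive, so these errors at most add up. With the second estimate of Lemma \ref{compare}, this gives for every $i\ge m^3$
\[
\|R_{i^{44}}\cdots R_1e_m-p_i\|\lesssim m^{-6}+\sum_{l\ge m^3}l^{-4/3}\lesssim m^{-1}.
\]
It remains to recall that $\|p_i\|=1$ and that the norms $\|R_k\cdots R_1e_m\|$ decrease.
\end{proof}

We can now state the first main result.

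\begin{theorem}\label{main}
There exist orthogonal operators $U,V$ on $\ell_2$ with $F(U)\cap F(V)=\{0\}$, and a vector $x^*$, with the following property. For every admissible $\{P_k\}$, the sequence $R_k\cdots R_1x$ tends weakly to $0$ for all $x$, and the vectors $x$ for which it converges in norm form a closed subspace not containing $x^*$. Moreover,
\[
\sup_{\|x\|=1}\ \lim_{k\to\infty}\|R_k\cdots R_1x\|=1 .
\]
\end{theorem}

\begin{proof}
Identify $\ell_2$ with $\bigoplus_{m\ge2}H_m$ and take the direct sums of the operators above, which do not depend on $\{P_k\}$. Let $x^*$ have the component $2^{-m}e_m$ in $H_m$. Weak convergence follows from \eqref{nofix} and Lemma \ref{energy}. The vectors with $\|R_k\cdots R_1x\|\to0$ form a closed subspace, because the products are linear and nonexpansive. The other assertions follow from Proposition \ref{block}.
\end{proof}

Let us apply this to the implicit processes, with $K=\ell_2$.

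\begin{theorem}\label{appl}
Let $U,V,x^*$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] Let $N\ge1$, $T_1=U$, $I_1=V$ and $T_j=I_j=E$ for $j\ge2$. For any coefficients \eqref{coef} and any bounded $\{u_n\},\{v_n\}$, the process \eqref{ms} is uniquely determined by $x_0$ and tends weakly to $0$. If $\gamma_n=\wh\gamma_n=0$ for all $n$ and $x_0=x^*$, it does not converge in norm. If errors are present and all $\alpha_n>0$, the initial points giving norm convergence lie in a proper closed affine subspace.
\item[(ii)] Let $N\ge2$, $T_1=U$, $T_2=V$ and $T_j=E$ for $j\ge3$. If $0<\inf\alpha_n\le\sup\alpha_n<1$, the process \eqref{sun} started at $x^*$ tends to $0$ weakly but not in norm.
\end{itemize}
\end{theorem}

\begin{proof}
Each step asks for the fixed point of a strict contraction, so it has exactly one solution. Weak convergence to $0$ is given by \cite[Theorem 3.4]{MS}.

(i) Assume that all $\alpha_n>0$, which is automatic without errors. Let $\{z_n\}$ solve \eqref{ms} with $u_n=v_n=0$. By the Neumann series,
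\[
z_n=\alpha_n\sum_{r\ge0}\Big(\beta_nT_{j(n)}^{k(n)}\big(\wh\alpha_nE+\wh\beta_nI_{j(n)}^{k(n)}\big)\Big)^rz_{n-1}.
\]
The coefficients of this expansion add up to
\[
\kappa_n=\frac{\alpha_n}{\alpha_n+\gamma_n+\beta_n\wh\gamma_n}\in(0,1].
\]
The denominator is at least $\varepsilon$, so $\sum(1-\kappa_n)<\infty$ and $\prod\kappa_n>0$.

If $j(n)\ne1$, then $z_n=\kappa_nz_{n-1}$. If $j(n)=1$, then $z_n=\kappa_nR_{k(n)}z_{n-1}$ with $R_{k(n)}$ of the form \eqref{Rk}. Here the words $\varnothing,\sU,\sU\sV$ have weights at least $\varepsilon$, $\varepsilon\beta_n\wh\alpha_n$ and $\varepsilon\beta_n\wh\beta_n$, and $\wh\alpha_n\ge\varepsilon/2$ for large $n$. The $r$-th term consists of words of length at most $2r$ and has total weight at most $(1-\varepsilon)^r$. So the distributions are admissible, and
\[
z_{kN}=\kappa_1\cdots\kappa_{kN}\,R_k\cdots R_1z_0 .
\]
Hence $\{z_n\}$ can converge in norm only if $z_0$ lies in the subspace of Theorem \ref{main}. Without errors, take $z_n=x_n$. With errors, take for $z_n$ the difference of two norm convergent solutions.

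(ii) One cycle is the product of two geometric series, in $V^k$ and in $U^k$, each of total weight $1$. The weights of $\varnothing,\sU,\sV$ are bounded below and the second moments are bounded. So Theorem \ref{main} applies to $\{x_{kN}\}$.
\end{proof}

We turn to the process without powers.

\begin{theorem}\label{pos}
Let $T_1,\dots,T_N$ be linear nonexpansive operators on a Hilbert space, and $F=\bigcap_jF(T_j)$. Suppose that
\begin{itemize}
\item[(i)] $0<\inf\alpha_n\le\sup\alpha_n<1$;
\item[(ii)] $|\alpha_{n+N}-\alpha_n|=O\big(n^{-3/2}(\log n)^{1/2}\big)$.
\end{itemize}
Then \eqref{xo} converges in norm to the orthogonal projection $p$ of $x_0$ onto $F$.
\end{theorem}

\begin{proof}
Here constants may depend on $N$, $\{\alpha_n\}$ and $\|x_0\|$. Put $D_j=E-T_j$ and $t_n=\alpha_n/(1-\alpha_n)\asymp1$, and let $[\,\cdot\,]_j$ be the seminorms of Lemma \ref{semi}. Then $x_{n-1}-x_n=t_nD_{j(n)}x_n$, so
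\[
\|x_{n-1}\|^2-\|x_n\|^2=2t_n[x_n]_{j(n)}^2+\|x_{n-1}-x_n\|^2 .
\]
Let $X_k=x_{kN}$, $\rho=\lim\|X_k\|$ and $d_k=(\|X_{k-1}\|^2-\|X_k\|^2)^{1/2}$, so that $\sum d_k^2<\infty$. The last identity and Lemma \ref{semi} show that for $(k-1)N\le n\le kN$ and all $j$,
\begin{equation}\label{cycle}
\|x_n-X_k\|+[x_n]_j+\|D_jx_n\|+\|D_j^*x_n\|\lesssim d_k .
\end{equation}
So the weak cluster points lie in $F$. Also $x_n-x_0\perp F$, since every $D_j^*$ vanishes on $F$. Thus $x_n\to p$ weakly, and it suffices to prove $\|p\|=\rho$.

Write $t_{k,j}=t_{(k-1)N+j}$ and $\Delta(k,l)=\max_j|t_{k,j}-t_{l,j}|$. Expanding the increments over one cycle and using \eqref{cycle}, we find
\begin{align*}
\ip{X_{k-1}}{X_{l-1}}-\ip{X_k}{X_l}&=\ip{X_{k-1}-X_k}{X_{l-1}}+\ip{X_k}{X_{l-1}-X_l}\\
&=\sum_j\big(t_{k,j}\ip{D_jX_k}{X_l}+t_{l,j}\ip{X_k}{D_jX_l}\big)+O(d_kd_l)\\
&=O\big(d_kd_l+\Delta(k,l)d_l\big).
\end{align*}
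The last step uses the final inequality of Lemma \ref{semi}. Put $l=k+h$ and sum over $k>m$. As $\ip{X_k}{X_{k+h}}\to\rho^2$ for fixed $h$, we get
\begin{equation}\label{corr}
|\ip{X_m}{X_{m+h}}-\rho^2|\lesssim\sum_{k>m}d_k^2+\theta_h,\qquad\theta_h=\sum_{k\ge1}\Delta(k,k+h)d_{k+h}.
\end{equation}

We claim that $\liminf\theta_h=0$. For $k<l$, condition (ii) gives $\Delta(k,l)\lesssim k^{-1/2}(\log l)^{1/2}$. If $k\ge l/2$, it also gives $\Delta(k,l)\lesssim(l-k)l^{-3/2}(\log l)^{1/2}$. Average $\theta_h$ over $2^r\le h<2^{r+1}$, where $r\ge1$. Using the first bound when $l=k+h\le2^{r+2}$ and the second otherwise, we see that the average is
\[
\lesssim2^r\sum_{l>2^r}l^{-3/2}(\log l)^{1/2}d_l\lesssim\sum_{s\ge r}2^{r-s}\sqrt s\,\delta_s\le\sqrt r\sum_{s\ge r}2^{(r-s)/2}\delta_s ,
\]
where $\delta_s=(\sum_{2^s<l\le2^{s+1}}d_l^2)^{1/2}$. By Young's inequality the last sum is square summable in $r$. Since $\sum1/r=\infty$, the averages have lower limit $0$, which proves the claim.

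Let $h\to\infty$ in \eqref{corr} along a sequence with $\theta_h\to0$, and then let $m\to\infty$. This gives $\|p\|^2=\rho^2$.
\end{proof}

Our last theorem shows that the exponents in (ii) are exact.

\begin{theorem}\label{sharp}
Let $N\ge2$, $a>0$, $b\in\mathbb R$, and let $\alpha_n\in(0,1)$ satisfy, for all large $k$,
\[
\alpha_{(k-1)N+2}=\frac12+\frac{(\log k)^b}{k^a},\qquad\alpha_{(k-1)N+j}=\frac12\quad(j\ne2).
\]
Then \eqref{xo} converges in norm for all linear nonexpansive $T_1,\dots,T_N$ on $\ell_2$ and all $x_0$ if and only if either $a>\frac12$, or $a=\frac12$ and $b\le\frac12$. In the other cases there is a counterexample with orthogonal $T_1,T_2$ and with $T_j=E$ for $j\ge3$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{pos}. In the other cases
\begin{equation}\label{summ}
\sum_{k\ge2}k^{2a-2}(\log k)^{-2b}<\infty .
\end{equation}
We shall fit two antisymmetric operators to a weakly null curve on a sphere.

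For large $\sigma$ put $u=e^{-a\sigma}\sigma^b$ and $t(\sigma)=(1+2u)/(1-2u)$. Then, for large $k$, the number $t(\log k)$ equals $\alpha_n/(1-\alpha_n)$ at $n=(k-1)N+2$. For large $\sigma$ we have $t'<0$, and each derivative of $\log|t'|$ is bounded. Extend $\log|t'|$ smoothly to $\mathbb R$, making it constant near $-\infty$, and extend $t$ by integration. Then $t>1$, and $|t^{(r)}|\lesssim|t'|\lesssim1$ for each $r\ge1$. Define
\begin{gather*}
M_2(\sigma,\tau)=\frac{e^{-\sigma}-e^{-\tau}}{t(\sigma)-t(\tau)},\qquad M_1(\sigma,\tau)=e^{-\sigma}-t(\sigma)M_2(\sigma,\tau),\\
\omega(\sigma)=e^{-\sigma}\Big(1+\frac{t(\sigma)}{|t'(\sigma)|}\Big).
\end{gather*}
Both $M_1$ and $M_2$ are symmetric in $\sigma,\tau$. The function $M_2$ is the quotient of the mean values of $e^{-s}$ and $|t'(s)|$ between $\sigma$ and $\tau$, so both functions are smooth. Since $\log|t'|$ and $\log t$ are Lipschitz, differentiating this quotient gives a constant $c>0$ such that
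\begin{equation}\label{symbol}
|\partial M_j(\sigma,\tau)|\lesssim\omega(\sigma)e^{c|\sigma-\tau|},\qquad\omega(\tau)\le\omega(\sigma)e^{c|\sigma-\tau|},
\end{equation}
for all partial derivatives $\partial$ of order $0$ to $6$. Also $\omega(\log k)\asymp k^{a-1}(\log k)^{-b}$, so $\sum\omega(\log k)^2<\infty$ by \eqref{summ}.

Let $L=((2c+2)^2-d^2/d\tau^2)^3$, and let $\mathcal H$ be the Sobolev space $H^3(\mathbb R)$ with the inner product $\int f_1\,Lf_2$. Let $g$ be the decaying solution of $Lg=\delta_0$, where $\delta_\sigma$ now denotes the Dirac measure. It is a polynomial in $|\tau|$ times $e^{-(2c+2)|\tau|}$, it belongs to $C^4\cap H^5$, and $g^{(5)}$ has a jump at $0$. Put $z(\sigma)=g(\,\cdot-\sigma)$, so that $\ip{f}{z(\sigma)}=f(\sigma)$ for $f\in\mathcal H$. The vectors $z(\sigma)$ are linearly independent, span a dense subspace, and tend weakly to $0$ as $\sigma\to\infty$. The curve $z$ is of class $C^2$ in $\mathcal H$, and $\|z\|,\|z'\|,\|z''\|$ are constant.

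Define $B_1,B_2$ on the span of the curve by the pointwise products
\[
B_jz(\sigma)=M_j(\sigma,\cdot\,)\,z'(\sigma).
\]
By \eqref{symbol}, the right-hand side is a $C^1$ curve in $\mathcal H$, and it and its derivative have norm $O(\omega(\sigma))$. Since $g'$ is odd,
\[
\ip{B_jz(\sigma)}{z(\tau)}=-M_j(\sigma,\tau)g'(\tau-\sigma)
\]
changes sign when $\sigma$ and $\tau$ are exchanged. So $B_j$ is antisymmetric, and we replace it by its closure. Then $z'(\sigma)$ lies in its domain, $\|B_jz'(\sigma)\|\lesssim\omega(\sigma)$, and
\begin{equation}\label{ode}
B_1z(\sigma)+t(\sigma)B_2z(\sigma)=e^{-\sigma}z'(\sigma).
\end{equation}

By Leibniz's rule and \eqref{symbol}, the distribution $L(B_jz(\sigma))$ has the form $C_1\delta_\sigma'+C_0\delta_\sigma+r$, where $|C_0|,|C_1|\lesssim\omega(\sigma)$ and $r$ is a function with $|r(\tau)|\lesssim\omega(\sigma)e^{-(c+1)|\tau-\sigma|}$. Convolution with $g$ gives
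\[
B_jz(\sigma)=-C_1z'(\sigma)+C_0z(\sigma)+\int r(\tau)z(\tau)\,d\tau .
\]
The closed operator $B_i$ may be applied term by term, and by \eqref{symbol}
\begin{equation}\label{second}
\|B_iB_jz(\sigma)\|\lesssim\omega(\sigma)^2,\qquad i,j\in\{1,2\}.
\end{equation}

Let $T_1,T_2$ be the orthogonal operators on $\mathcal H\oplus\ell_2\cong\ell_2$ that Lemma \ref{cayley} attaches to $B_1,B_2$. For large $k$ and $\sigma=\log k$, the $k$-th cycle of \eqref{xo} is the operator
\[
\Psi_k=\big(E+t(\sigma)(E-T_2)\big)^{-1}\big(E+(E-T_1)\big)^{-1}.
\]
Lemma \ref{cayley}, \eqref{second}, \eqref{ode} and the inequality $1/k\le\omega(\sigma)$ yield
\begin{align*}
\Psi_kz(\sigma)&=z(\sigma)+B_1z(\sigma)+t(\sigma)B_2z(\sigma)+O(\omega(\sigma)^2)\\
&=z(\log(k+1))+O(\omega(\sigma)^2).
\end{align*}
Choose a large $k_1$ such that these errors, summed over $k\ge k_1$, are less than $\|g\|/3$. Every step of \eqref{xo} is invertible, so some $x_0$ leads to $x_{(k_1-1)N}=z(\log k_1)$. Since the $\Psi_k$ are nonexpansive,
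\[
\|x_{(k-1)N}-z(\log k)\|\le\|g\|/3\qquad\text{for all }k\ge k_1 .
\]
Hence $\lim\|x_n\|\ge2\|g\|/3$, while every weak cluster point of $\{x_{kN}\}$ has norm at most $\|g\|/3$. So $\{x_n\}$ does not converge in norm.
\end{proof}

\begin{remark}
Theorem \ref{appl} needs both the powers and noncommutativity. Consider \eqref{ms} without errors for orthogonal $T_j,I_j$, with common fixed space $F$. If the coefficients are constant and $k(n)$ is replaced by $1$, a cycle is a fixed averaged linear operator, and its iterates converge in norm \cite{BBR}. If instead the operators commute, the nonexpansive linear map $x_0\mapsto x_n$ commutes with them. By \cite[Proposition 3.3]{MS} it then tends to $0$ on the ranges of $E-T_j$ and $E-I_j$, which span a dense subspace of $F^\perp$, so the process again converges in norm. In particular, $N\ge2$ is necessary in Theorem \ref{appl}(ii).
\end{remark}

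\begin{remark}
Theorem \ref{main} also covers explicit processes. Examples are $x_k=\frac13(E+U^k+V^k)x_{k-1}$ and the modified Ishikawa process
\[
x_k=(1-\alpha_k)x_{k-1}+\alpha_kU^k\big((1-\beta_k)x_{k-1}+\beta_kV^kx_{k-1}\big)
\]
with $\alpha_k,\beta_k$ bounded away from $0$ and $1$, which is the case $N=1$ of the process of Temir \cite{Te}.
\end{remark}

\end{document}
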